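# Private Evolution with Many Small Variations: Diversity Collapse and the Shannon Limit in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution (PE) produces differentially private synthetic data by repeatedly varying a population of samples and letting private records vote for their nearest neighbors. For data that fill $d$ dimensions, its known Wasserstein guarantees need $d^{\Omega(d)}$ records. We study PE as $d\to\infty$, with $N=e^{Rd}$ synthetic samples for any fixed $R>0$, with $L=e^{\lambda d}$ variations per sample, and with at least $NL^2$ records. The data are smooth and satisfy a log-Sobolev inequality. A variation is a small Gaussian step with an arbitrary Lipschitz drift.

We prove that PE loses diversity. In most rounds, the synthetic variance falls short of the true variance by at least the squared Wasserstein error, up to an arbitrarily small term. This holds even with a perfect model and no privacy noise.

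PE is nevertheless an optimal quantizer for isotropic Gaussian data. For small $\lambda$, from any bounded initialization, it approaches Shannon's distortion–rate limit in a number of rounds independent of $d$. For general data in our class and large $R$, it comes within a factor $1+O(e^{-2R})$ of that limit. In the Gaussian case, a form of lookahead lets one final variation restore the lost diversity. Collapse also occurs with polynomial resources when $L$ is a large power of $Nd$.

## 1 Introduction

Private Evolution (Lin et al., 2024) generates differentially private (DP) synthetic data using only the inference APIs of a foundation model. Its stated objective is a small Wasserstein distance to the private data. Its original analysis assumes that each record has many identical copies. Later analyses remove that assumption, but their bounds say little once the dimension exceeds the logarithm of the number of records.

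Lin et al. left open whether PE suffers from Model Autophagy Disorder (MAD), the degradation of a generator that feeds on its own output. They saw reduced diversity in one experiment and attributed it to the privacy budget and the small dataset. They also found that *lookahead* helps, but did not analyze it. These observations lead to one question:

> *What does PE converge to in high dimension?*

We answer it for a version of PE that draws many small variations of each sample. We track the actual finite population, including resampling, Gaussian noise, thresholding, and reuse of the same records. Our contributions, under the assumptions of §3, are:

**(1) Diversity collapse (§4.1).** In most rounds, the synthetic data lack at least as much variance as their squared Wasserstein error. Their variance is also at most a constant times $R=(\log N)/d$. Both bounds hold up to an arbitrarily small term. When $R$ is small, the population gathers near the data mean.

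**(2) The Shannon limit (§4.2).** For isotropic Gaussian data and small $\lambda$, PE approaches the smallest Wasserstein error possible for *any* $N$-point dataset. For general data in our class, the ratio is $1+O(e^{-2R})$ when $R$ is large. PE can therefore meet its objective and still produce the wrong distribution.

**(3) A role for lookahead (§4.3).** Take a Gaussian model and shifted Gaussian data. If votes look ahead to a final variation of the right degree, the output has arbitrarily small KL divergence per coordinate. With ordinary votes, no final degree gives a small Fréchet distance.

**(4) Collapse with polynomial resources (§4.4).** With polynomially many samples, records and rounds, and $L$ a large power of $Nd$, every sample ends up near the data mean.

## 2 Background and Related Work

**Convergence of PE.** González et al. (2025) prove $W_1$ error $\tilde O(d(n\varepsilon)^{-1/d})$ for a version of PE that projects the noisy histogram. McMillan et al. (2026) replace $d$ by a doubling dimension and an effective rank, assuming unbiased variations. For full-dimensional data and $n=e^{O(d)}$, both bounds exceed the diameter of the domain. McMillan et al. also show that selection can drop a cluster, whereas our collapse occurs within a single cluster. Humphries et al. (2026) adapt PE to private $k$-means.

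**Quantization.** A codeword of an optimal quantizer is the centroid of its cell, and the variance identity behind Theorem 1 is classical for such quantizers (Lloyd, 1982; Gersho and Gray, 1992). Stanczuk et al. (2021) observed that empirical Wasserstein distances can prefer cluster centers to real samples. We prove that PE's dynamics lead to such configurations.

**Rate–distortion theory.** The closest idea we know is the natural type selection of Zamir and Rose (2001), in which choosing the best of many random codewords performs a Blahut–Arimoto step. Their codebook is redrawn from a fitted product distribution. PE fits nothing, and its samples are correlated through their ancestry. Yang et al. (2023) approach the rate–distortion function by Wasserstein gradient descent. Our proof uses a random-coding count and the classical pairing of entropy dissipation with Stam's inequality (Stam, 1959).

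**Model collapse.** Alemohammad et al. (2023) study repeated training on synthetic data. Here there is no training, and real data are consulted in every round.

## 3 PE in High Dimension

### 3.1 Motivation

Lin et al. use populations of about $50{,}000$, and their estimate of the effective dimension of image variations is about $150$ (see McMillan et al., 2026). The ratio $(\log N)/d$ is then about $0.07$. We therefore keep this ratio fixed, and possibly small, as $d$ grows.

### 3.2 Problem Formulation

We work in the embedding space $\mathbb R^d$ and normalize per coordinate:
$$\|x\|=|x|/\sqrt d,\qquad \langle x,y\rangle=x^\top y/d.$$
The distance $W_2$ refers to $\|\cdot\|$, and $\operatorname{Var}(Q)=\mathbb E_Q\|Y-\mathbb EY\|^2$. A dataset is identified with its uniform distribution. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

**Data.** The $n$ records are i.i.d. from a distribution $P$ with density $e^{-V}$ and mean $\bar x$, where $\|\bar x\|\le B$. All constants below are independent of $d$.

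- **(P1) Log-Sobolev inequality.** For all $\nu$, $\mathrm{KL}(\nu\|P)\le \frac{C_P}{2}\int|\nabla\log\frac{d\nu}{dP}|^2d\nu$.
- **(P2) Smoothness.** $\Lambda_-I\preceq\nabla^2V\preceq\Lambda_+I$, where $\Lambda_-$ may be negative.

Examples include well-conditioned Gaussians, smooth strongly log-concave distributions, and products of one-dimensional Gaussian mixtures with bounded centers and a common variance.

Write $h$ for differential entropy and $\mathcal E(P)=e^{2h(P)/d}/(2\pi e)$ for entropy power. We assume that $\mathcal E(P)$ converges to a limit $\mathcal E$. For $N(\theta,vI)$, it equals $v$.

**APIs.** The initial population $S_0$ is arbitrary, with all norms at most $B$. A variation of degree $\eta$ is
$$\textsf{VARIATION\_API}(z)=z+\eta^2b(z)+\eta G,\qquad G\sim N(0,I),$$
where $b$ is $B$-Lipschitz and $\|b(0)\|\le B$. This is the first-order form of adding a little noise and then denoising with a smooth diffusion model, for which $b$ is half the score. It is exact for the model $N(0,I)$. The drift need not be related to $P$.

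> **Algorithm 1: PE with $L$ variations per sample.** For $t=0,\dots,T-1$:
> 1. Draw $L$ independent variations of each of the $N$ samples in $S_t$. Call them *candidates*.
> 2. Let each record vote for its nearest candidate.
> 3. Add $N(0,\sigma^2)$ noise to each count, subtract the threshold $H$, and replace negative counts by zero.
> 4. Form $S_{t+1}$ by drawing $N$ candidates with replacement, proportionally to these counts (uniformly if all are zero).

The order of steps follows González et al. and McMillan et al. The histogram is that of Lin et al.

**Privacy.** Each round is a Gaussian mechanism of sensitivity one. As in Lin et al., for $\varepsilon\le1$ a noise multiplier $\sigma=O(\sqrt{T\log(1/\delta)}/\varepsilon)$ makes the output and all API queries $(\varepsilon,\delta)$-DP.

### 3.3 Scope of This Work

Except in Theorem 3, we fix $R>0$ and $\lambda\in(0,1]$ and take
$$N=\lceil e^{Rd}\rceil,\qquad L=\lceil e^{\lambda d}\rceil,\qquad n\ge NL^2,\qquad 0\le\sigma,H\le e^{o(d)}.$$
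This covers the non-private algorithm, and every fixed $\varepsilon$ with $\log(1/\delta)=\mathrm{poly}(d)$. The parameters $\eta$ and $T$ do not depend on $d$. We measure error against $P$.

Our benchmark is **Shannon's lower bound**
$$D^*=\mathcal E\,e^{-2R}.$$
If $X\sim P$ and $Z$ takes at most $N$ values, then
$$h(P)-\log N\le h(X\mid Z)\le\tfrac d2\log\big(2\pi e\,\mathbb E\|X-Z\|^2\big).$$
Hence every $N$-point dataset $S$, private or not, has $W_2^2(P,S)\ge D^*-o(1)$.

## 4 Convergence of PE

All proofs are in Appendix A.

### 4.1 Diversity Collapse

**Theorem 1.** *Assume the setting of §3 and fix $\alpha>0$. There is $\eta_0>0$ such that, for every $\eta\le\eta_0$, there is $T_0=O(1/\eta)$ with the following property. For every fixed $T\ge T_0$, w.h.p. all but $\alpha T$ of the populations $S_1,\dots,S_T$ satisfy*
$$\operatorname{Var}(S_t)\le\operatorname{Var}(P)-W_2^2(P,S_t)+\alpha\qquad\text{and}\qquad \mathbb E_{Z\sim S_t}\|Z-\bar x\|^2\le 2C_PR+\alpha .$$

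In particular, a variance of almost $D^*$ is missing. The Fréchet distance, computed from means and covariances, satisfies
$$\mathrm{FID}(P,Q)/d\ \ge\ \|\mathbb E_PX-\mathbb E_QY\|^2+\big(\sqrt{\operatorname{Var}P}-\sqrt{\operatorname{Var}Q}\big)^2. \tag{1}$$
So for $\alpha<D^*$, the FID of these populations grows linearly with $d$.

The mechanism is as follows. A winning variation has moved by order $\eta$ toward its voter. After resampling it must serve other voters, so only its movement toward their common centroid remains useful. The noise it has picked up costs only order $\eta^2$. Samples are therefore driven to centroids, which vary less than records do.

### 4.2 The Shannon Limit

Centroid conditions alone allow poor quantizers. The next theorem shows that PE escapes them.

**Theorem 2.** *Assume the setting of §3 and $1/D^*>\max\{2(\Lambda_+-\Lambda_-),\ 2\Lambda_+-\Lambda_-\}$. Define*
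$$\bar D=\frac{D^*}{1-2(\Lambda_+-\Lambda_-)D^*}.$$
*Fix $\alpha>0$. For every sufficiently small $\lambda$, every sufficiently small $\eta$ (depending on $\lambda$), and every fixed $T\ge T_0=O(1/\eta^2)$, w.h.p.*
$$W_2^2(P,S_T)\le\bar D+\alpha .$$
*For $P=N(\theta,vI)$, the hypothesis holds for every $R>0$ and $\bar D=D^*=ve^{-2R}$. In this case w.h.p. we also have*
$$\big|\sqrt{\operatorname{Var}(S_T)}-\sqrt{v(1-e^{-2R})}\big|\le\sqrt{2\alpha}.$$

For general $P$, the hypothesis holds for large $R$, and $\bar D/D^*=1+O(e^{-2R})$.

To see why the theorem holds, consider a typical cell. It has probability about $1/N$, so its entropy power is about $D^*$. If its variance is larger than that, a small perturbation of a record can be explained by unusually many parents. Among their offspring, one has noise pointing toward the record. Stam's inequality shows that this gain exceeds the cost of the noise until the error is near $\bar D$.

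### 4.3 Lookahead

For the model $N(0,I)$, a variation of degree $\eta$ is $\sqrt{1-\eta^2}\,z+\eta G$. Suppose we release one last variation, of degree $\eta_f$, of a uniformly chosen sample of $S_T$. Let $Q$ be its distribution given $S_T$.

Lookahead measures the distance from a record to the mean variation of a candidate $y$. We use the exact mean at the *final* degree, $\sqrt{1-\eta_f^2}\,y$. Lin et al. use an empirical mean at the current degree.

**Corollary 1.** *Let the model be $N(0,I)$. Let $P=N(\theta,vI)$, where $v$ and $\|\theta\|>0$ are fixed and $D^*<1$. Fix $\alpha>0$. For sufficiently small $\lambda$, then sufficiently small $\eta$, and then sufficiently large fixed $T$, the following hold w.h.p.*

1. *With lookahead and $\eta_f^2=D^*$, we have $\mathrm{KL}(P\|Q)\le\alpha d$.*
2. *Without lookahead, $\mathrm{FID}(P,Q)\ge cd$ for every $\eta_f\in[0,1]$, where $c>0$ depends only on $v$, $R$ and $\|\theta\|$.*

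The unguided model has divergence $\Omega(d)$ from $P$. Lookahead thus corrects a large distribution shift at every rate $R$ allowed here.

### 4.4 Polynomial Resources

**Theorem 3.** *Assume (P1), $\|\bar x\|\le B$, and the APIs of §3.2. Let $N,\sigma,H\le\mathrm{poly}(d)$ and fix $\alpha\in(0,1)$. For a sufficiently large constant $K$, set*
$$L=\lceil(Nd)^K\rceil,\qquad \eta=\frac1K\sqrt{\frac{\log L}{d}},\qquad T=\left\lceil \frac{K^2d}{\log L}\right\rceil.$$
*If $n$ is at least a sufficiently large polynomial in $d$, then w.h.p. every $z\in S_T$ satisfies $\|z-\bar x\|\le\alpha$.*

## 5 Limitations and Future Work

**Algorithms.** (1) We need many variations per sample. The image implementation of Lin et al. uses $L=1$, which is not covered. (2) We use a single small variation degree. Large degrees, or several competing degrees, may behave differently. (3) Our results are asymptotic, and Theorems 1 and 2 use exponentially many samples and records. They do not give numerical predictions for existing experiments.

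**Data.** (1) Assumption (P1) excludes widely separated clusters. (2) The exact limit is proved only for isotropic Gaussians. It is open whether PE reaches the reverse water-filling solution for general covariances. (3) Corollary 1 treats $v$ as a public hyperparameter and uses a Gaussian model.

## A Proofs of the Convergence Theorems

### A.1 Preliminaries

Constants $c,C$ and those in $O(\cdot)$ may depend on the fixed problem and accuracy parameters, but not on $\eta$, $T$ or $d$. The notation $o(\cdot)$ refers to $d\to\infty$ with everything else fixed. Throughout, $\eta$ is sufficiently small.

We use the following standard facts (Bakry et al., 2014; Otto and Villani, 2000; Stam, 1959).

- **(F1)** If $f$ is 1-Lipschitz for $\|\cdot\|$, then $P(|f-\mathbb Ef|\ge u)\le2e^{-du^2/(2C_P)}$. Also $\operatorname{Var}(P)\le C_P$. So $\|X-\bar x\|\le r_0:=1+\sqrt{C_P}$ except with exponentially small probability.
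- **(F2)** $W_2^2(\nu,P)\le2C_P\,\mathrm{KL}(\nu\|P)/d$.
- **(F3)** A ball of radius $u$ has $P$-measure at most $(e\Lambda_+u^2)^{d/2}$. Indeed, expanding $V$ at its minimum gives $e^{-V}\le(\Lambda_+/2\pi)^{d/2}$.
- **(F4)** $\mathbb E\nabla V=0$ and $\mathbb E|\nabla V|^2=\mathbb E\operatorname{tr}\nabla^2V\ge\Lambda_-d$. In particular, $\|\nabla V(\bar x)\|=O(1)$.
- **(F5)** The Fisher information satisfies $J(\nu):=\int|\nabla\log\nu|^2d\nu\ge d/\mathcal E(\nu)$.

In any round there are $M=NL$ candidates. Let $m_j$ be the $P$-measure of the Voronoi cell of candidate $j$, and let $p_j$ be its sampling probability in step 4.

**Lemma 1 (The histogram).** *W.h.p., in every round,*
$$\sum_j|p_j-m_j|\le C\sqrt{\frac{Md\log(Md)}n}+\frac{CM\big(H+\sigma\sqrt{\log(MTd)}\big)}n .$$
*In the setting of §3.3, this is at most $e^{-\lambda d/3}$.*

*Proof.* The cell containing a given point is determined by the signs of at most $M^2$ quadratic polynomials in the $Md$ coordinates of the candidates. By Warren's bound, unions of Voronoi cells induce at most $2^M(CkM)^{Md}$ subsets of $k$ points. Their VC dimension is therefore $O(Md\log(Md))$. Uniform convergence gives the first term for all candidate sets at once, including sets that depend on the records.

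W.h.p., noise and thresholding change each count by at most $H+C\sigma\sqrt{\log(MTd)}$. Normalizing at most doubles the resulting $\ell_1$ error. ∎

Next we describe a single variation. Let $\|v\|=s$ and $u=v/s$. Write $G=gu+G_\perp$ with $G_\perp\perp u$, and set $q=\|G_\perp\|^2$. Then
$$\|v-\eta G\|^2=(s-\eta g)^2+\eta^2q.$$
Define $\psi(s,r)=\Pr(\|v-\eta G\|\le r)$, which decreases in $s$ and increases in $r$. Define also
$$\Gamma(s,r)=\min\Big\{\tfrac12g^2+\tfrac12(q-1-\log q):\ (s-\eta g)^2+\eta^2q\le r^2\Big\}.$$

**Lemma 2 (One variation).** *Uniformly on compact sets with $r>0$, we have $\psi(s,r)=e^{-d\Gamma(s,r)+o(d)}$. The function $\Gamma$ is continuous, and strictly decreasing in $r$ where it is positive.*

*Suppose $s$ lies in a fixed compact subset of $(0,\infty)$ and $\Gamma=\Gamma(s,r)\in[\lambda/2,\lambda+R+2]$. Then*
$$r=s-\eta\sqrt{2\Gamma}+\frac{\eta^2}{2s}+O(\eta^3). \tag{2}$$
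*Conditionally on $\|v-\eta G\|\le r$, w.h.p. $g=\sqrt{2\Gamma}+O(\eta^2)$ and $q=1+O(\eta)$. The direction of $G_\perp$ remains uniform and independent of $(g,q)$.*

*Proof.* The minimand is the large-deviation rate function of $(g,q)$ (Dembo and Zeitouni, 1998). It is strictly convex, and the constraint set is convex. This gives the limit, the monotonicity, and conditional concentration at the unique minimizer. The limit is locally uniform because $\psi$ is monotone and $\Gamma$ is continuous.

The same point minimizes $(s-\eta g)^2+\eta^2q$ among points of rate at most $\Gamma$. All such points have $g\le\sqrt{2\Gamma}-c(q-1)^2$. Comparing with the feasible point $(\sqrt{2\Gamma},1)$ gives
$$c\eta(\sqrt{2\Gamma}-g)\le\eta^2|q-1|.$$
Thus $|q-1|=O(\eta)$ and $\sqrt{2\Gamma}-g=O(\eta^2)$, and (2) follows. The last assertion is rotational symmetry about $u$. ∎

### A.2 The Potential

Fix a population $z_1,\dots,z_N$, whose members we call *parents*. Put $c_i=z_i+\eta^2b(z_i)$, so that the candidates are $Y_{il}=c_i+\eta G_{il}$. Define $r(x)$ by
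$$\sum_i\varphi_i(x)=\frac1d,\qquad\text{where}\quad \varphi_i(x)=L\,\psi(\|x-c_i\|,r(x)).$$
The ball of radius $r(x)$ around $x$ thus contains $1/d$ candidates in expectation. By the triangle inequality, $r$ is 1-Lipschitz.

Our potential is $\rho=\mathbb E_P\,r(X)$. We write $r'$ and $\rho'$ for these quantities in the next round.

At least half of the points have $r(x)\le2\rho$. By (F3),
$$\frac1{2d}\le NL(4e\Lambda_+\rho^2)^{d/2},$$
so $\rho\ge s_0$ for a constant $s_0>0$. Until §A.5 we also assume $\rho\le s_1$, for a constant $s_1$ chosen there.

The one-round estimates condition on the past and on a dataset satisfying the uniform bound in Lemma 1. We prove them for an arbitrary sequence of populations indexed by $d$, passing freely to subsequences. They therefore hold uniformly over populations.

Define a measure on pairs $(x,i)$ by
$$\pi(dx,i)=\varphi_i(x)P(dx).$$
Its total mass is $1/d$. Let $X\sim P$ be fresh, and let $I_X$ be the parent of its nearest candidate.

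**Lemma 3 (Votes follow $\pi$).** *Over the randomness of $X$ and the candidates, the distance from $X$ to its nearest candidate is $\rho+o(1)$ w.h.p. If a set of pairs $\mathcal B$ has $\pi(\mathcal B)\le e^{-cd}$ for some fixed $c>0$, then $\Pr((X,I_X)\in\mathcal B)=o(1)$.*

*Proof.* Fix a small $\xi>0$. By (F1), we may restrict to $x$ with $|r(x)-\rho|\le\xi$. With probability at least $1-1/d$, no candidate lies within $r(x)$.

Parents with $\varphi_i(x)\ge e^{-(R+1)d}$ contribute at least half of $\sum_i\varphi_i(x)$. By Lemma 2, increasing the radius by $\xi$ multiplies each of their contributions by an exponentially large factor. The candidates are independent, so w.h.p. one lies within $r(x)+\xi$. This proves the first assertion.

The probability that parent $i$ has a candidate within $r(x)+\xi$ is at most
$$e^{\epsilon(\xi)d+o(d)}\varphi_i(x)+e^{-(R+1)d},$$
where $\epsilon(\xi)\to0$ as $\xi\to0$. The first term comes from uniform continuity of $\Gamma$. The second covers parents farther than $\rho+1$ from $x$. Sum over $\mathcal B$ and choose $\xi$ with $\epsilon(\xi)<c$. ∎

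**Blocks.** A *block* with parameters $(s,\kappa,\omega)$ is a set $\mathcal A=\bigcup_iA_i\times\{i\}$ with $\pi(\mathcal A)=e^{-o(d)}$. We require that, uniformly over its pairs, $\|x-\bar x\|\le r_0$, $r(x)=\rho+o(1)$, and
$$\|x-c_i\|=s+o(1),\qquad \varphi_i(x)=e^{-\kappa d+o(d)},\qquad P(A_i)=e^{-\omega d+o(d)}.$$

Every set of $\pi$-mass $e^{-o(d)}$ contains a block along a subsequence. To find one:

1. Discard the points that violate the first two conditions, using (F1) with a tolerance that vanishes slowly enough. Discard the pairs with $\varphi_i(x)<e^{-(R+1)d}$.
2. Round $d\|x-c_i\|$ and $\log\varphi_i(x)$ to integers, and keep the heaviest of the polynomially many classes.
3. Discard parents with $P(A_i)<e^{-(R+1)d}$, round $\log P(A_i)$, and keep the heaviest class again.

A block involves $e^{(\omega+\kappa)d+o(d)}$ parents. Writing $\gamma=\sqrt{2(\lambda+\kappa)}$, we obtain from this and Lemma 2
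$$\kappa,\omega\ge0,\qquad\omega+\kappa\le R,\qquad \rho=s-\eta\gamma+\frac{\eta^2}{2s}+O(\eta^3). \tag{3}$$
On a block, $c_i$, $b(c_i)$ and $\nabla V(c_i)$ all have norm $O(1)$.

### A.3 The Main Inequality

**Lemma 4.** *There is a constant $\chi\in(0,\lambda/5]$ with the following property. Suppose that on a block, for some $\beta\ge0$, some $\zeta=O(1)$, and some vectors with $\|e_i\|\le1$,*
$$\langle x-c_i,e_i\rangle\ge\beta,\qquad|\langle x-c_i,\nabla V(c_i)\rangle|\le\zeta,\qquad|\langle x-c_i,b(c_i)\rangle|\le\zeta.$$
*Let $0<\tau=O(\eta^2)$. Let $\Delta\ge0$ be either*
$$\Delta=(1-e^{-\tau/C_P})\,\omega\qquad\text{or}\qquad\Delta=\frac\tau2\Big(\frac{e^{2\omega}}{\mathcal E}-2\Lambda_++\Lambda_-\Big)-C\tau^2. \tag{4}$$
*Choose $\Delta'\in[0,\chi]$ such that $\kappa':=R-\omega+\Delta-\Delta'>0$, and set $a=\sqrt{1-e^{-2\Delta'}}$. Then w.h.p.*
$$\rho'\le\rho+\frac{s'^2-s^2}{2s}-\eta\Big(\sqrt{2(\lambda+\kappa')}-\gamma\Big)+O(\eta^3), \tag{5}$$
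*where*
$$s'^2=s^2+\tau(1-\Lambda_-s^2+\zeta)+\eta^2(1+\gamma^2+2\zeta)-2\eta as-\frac{\eta\gamma\beta^2}s+O(\eta^3+\eta^2a). \tag{6}$$

*Proof.* We will find many points that have about $e^{\kappa'd}$ new parents within distance $s'$.

Let $\nu_i$ be the probability measure proportional to $\varphi_i1_{A_i}P$. Let $\mu_i$ be the law of the following random vector $Y$: draw $X\sim\nu_i$, then draw $Y=c_i+\eta G$ conditioned on $\|X-Y\|\le r(X)$. Put
$$w_i(y)=P\{x\in A_i:\|x-y\|\le r(x)\},\qquad \pi_i=\pi(A_i\times\{i\}).$$
By Fubini's theorem, for every set $E$,
$$\mathbb E\sum_lw_i(Y_{il})1_E(Y_{il})=\pi_i\,\mu_i(E). \tag{7}$$

**Step 1: A single candidate serves little of $A_i$.** We claim that, for a suitable $\chi$,
$$\mu_i\{w_i>e^{-(\omega+2\chi)d}\}\le e^{-2\chi d}. \tag{8}$$
Draw $\tilde X\sim P(\cdot\mid A_i)$ independently of $(X,Y)$. Then
$$\mathbb E_{\mu_i}w_i=P(A_i)\Pr\big(\|\tilde X-Y\|\le r(\tilde X)\big).$$
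By (F3), there is a constant $c_0$ such that $\|X-\tilde X\|\ge c_0$ except with probability $e^{-d}$. On this event, the unit directions $u,\tilde u$ of $X-c_i$ and $\tilde X-c_i$ satisfy $\|u+\tilde u\|^2\le4(1-c_1)$ for a constant $c_1>0$.

If $Y$ lies in both balls, (3) forces $\langle G,u\rangle$ and $\langle G,\tilde u\rangle$ to be at least $\gamma-O(\eta)$. For an unconditioned $G$, this has probability at most
$$\exp\Big(-\frac{d(\gamma-O(\eta))^2}{2(1-c_1)}\Big).$$
The conditioning event has probability $e^{-d\gamma^2/2+o(d)}$. The ratio is at most $e^{-c_1\lambda d/2}$, since $\gamma^2\ge2\lambda$.

Thus $\mathbb E_{\mu_i}w_i\le e^{-(\omega+5\chi)d}$ for a sufficiently small constant $\chi$. Markov's inequality gives (8).

**Step 2: A perturbed record carries less information about its parent.** Draw $(X_0,I)$ from $\pi$ conditioned on the block. Run the diffusion
$$dX_t=-\tfrac12\nabla V(X_t)\,dt+dW_t$$
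for time $\tau$. Let $Q_t$ be the law of $X_t$, and let $\nu_i^t$ be its law given $I=i$.

The diffusion preserves $P$, so $Q_t\le e^{o(d)}P$. By (F2), $W_2(Q_t,P)=o(1)$ uniformly in $t$. By (P2), the averages of $V/d$ and $\|\nabla V\|^2$ under $Q_t$ are then within $o(1)$ of their averages under $P$.

Let $k(t)=\mathbb E\,\mathrm{KL}(\nu_I^t\|P)/d$, so that $k(0)=\omega+o(1)$. The entropy dissipation identity and integration by parts give
$$-k'(t)=\frac1{2d}\,\mathbb E\int\Big|\nabla\log\frac{d\nu_I^t}{dP}\Big|^2d\nu_I^t=\frac1{2d}\Big(\mathbb EJ(\nu_I^t)-2\,\mathbb E_{Q_t}\operatorname{tr}\nabla^2V+\mathbb E_{Q_t}|\nabla V|^2\Big).$$
The first expression and (P1) give $k'\le-k/C_P$.

For the second expression, use $h(\nu)=\mathbb E_\nu V-\mathrm{KL}(\nu\|P)$, Stam's inequality (F5), Jensen's inequality over $I$, and (F4). They give
$$-k'(t)\ge\frac12\Big(\frac{e^{2k(t)}}{\mathcal E}-2\Lambda_++\Lambda_-\Big)-o(1).$$
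Either $k$ drops below $\omega-\Delta$, or it stays within $O(\tau)+o(1)$ of $\omega$ and we can integrate this bound. For both choices in (4), we conclude that $k(\tau)\le\omega-\Delta+o(1)$. In particular, $\Delta\le\omega$.

Write $Q=Q_\tau$ and $f_i=d\nu_i^\tau/dQ$. The mutual information $\mathbb E\log f_I(X_\tau)$ is at most $d\,k(\tau)$. The negative part of $\log f_I(X_\tau)$ has expectation at most one.

Fix $0<\xi<\min(\chi,\kappa')/2$. By Markov's inequality, the event
$$f_I(X_\tau)\le F:=e^{(\omega-\Delta+\xi)d} \tag{9}$$
has probability bounded away from zero.

**Step 3: Offspring can land near the perturbed record.** Put $v=X_0-c_I$ and $v'=X_\tau-c_I$. W.h.p., $\sup_{t\le\tau}\|W_t\|\le2\sqrt\tau$. Grönwall's inequality then gives
$$v'=v+W_\tau-\tfrac\tau2\nabla V(X_0)+O(\tau^{3/2}).$$
Also $\|W_\tau\|^2=\tau+o(1)$ and $\langle W_\tau,v\rangle=o(1)$ w.h.p. By (P2), $\langle v,\nabla V(X_0)\rangle\ge\Lambda_-s^2-\zeta-o(1)$. Hence, w.h.p., $\|v'\|=s+O(\tau)$ and
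$$\|v'\|^2\le s^2+\tau(1-\Lambda_-s^2+\zeta)+O(\eta^3). \tag{10}$$

We need an elementary fact. Two i.i.d. vectors of norm $O(1)$ have nonnegative expected inner product, so their inner product is at least $-1/d$ with probability at least $c/d$. Call a vector *exceptional* if its inner product with an independent draw is at least $-1/d$ with probability less than $d^{-2}$. Applying the preceding bound to the law conditioned on the exceptional set shows that this set has mass $O(1/d)$.

Apply this fact to the components orthogonal to $e_I$ of $v$ and of $X-c_I$, where $X\sim\nu_I$ is independent. (If $\beta=0$, use the whole vectors.) Moreover, $|\langle W_\tau,X-c_I\rangle|\le d^{-1/4}$ except with superpolynomially small probability. So, w.h.p. over $(I,X_0,X_\tau)$, a set of $X$ with $\nu_I$-measure at least $d^{-2}/2$ satisfies
$$\langle v',X-c_I\rangle\ge\beta^2-O(\tau).$$

Fix such an $X$. Let $u$ be the unit direction of $X-c_I$, and put $j=\langle v',u\rangle$, so that $j\ge\beta^2/s-O(\tau)$. Draw $Y=c_I+\eta G$ as in the definition of $\mu_I$.

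A spherical cap of cosine $a$ has measure $(1-a^2)^{d/2}e^{o(d)}=e^{-\Delta'd+o(d)}$. By Lemma 2, with at least this conditional probability, $\|G\|^2=1+\gamma^2+O(\eta)$ and
$$\langle v',G\rangle\ge gj+a\sqrt q\,\big(\|v'\|-|j|\big)\ge as+\frac{\gamma\beta^2}{2s}-O(\eta a+\eta^2). \tag{11}$$
The second inequality uses $a\le\sqrt{2\lambda/5}$, which ensures $g-a\sqrt q\ge\gamma/2$.

Since $b(Y)=b(c_I)+O(\eta)$ and $\|v'-v\|=O(\eta)$,
$$\|X_\tau-Y-\eta^2b(Y)\|^2=\|v'\|^2-2\eta\langle v',G\rangle+\eta^2\|G\|^2-2\eta^2\langle v,b(c_I)\rangle+O(\eta^3).$$
By (10) and (11), this is at most $s'^2$ as given in (6).

Define
$$E_i(x)=\{y:\ \|x-y-\eta^2b(y)\|\le s',\ \ w_i(y)\le e^{-(\omega+2\chi)d}\}.$$
Using (8) and $\Delta'\le\chi$, we have shown that w.h.p.
$$\mu_I(E_I(X_\tau))\ge e^{-\Delta'd-o(d)}. \tag{12}$$

**Step 4: These offspring are selected.** Call $i$ *suitable* for $x$ if (9) and (12) hold with $(i,x)$ in place of $(I,X_\tau)$. By Steps 2 and 3, there are $c_2>0$, independent of $d$, and a set $\mathcal X$ with $Q(\mathcal X)\ge c_2$ such that
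$$\Pr(I\text{ is suitable for }x\mid X_\tau=x)\ge c_2\qquad\text{for all }x\in\mathcal X.$$
For weights $\mathbf u=(u_{il})$ on the candidates, set
$$U_{\mathbf u}(x)=\sum_{i\text{ suitable for }x}f_i(x)\sum_lu_{il}\,1\{Y_{il}\in E_i(x)\}.$$

First take the weights $w_{il}=w_i(Y_{il})$ and fix $x\in\mathcal X$. Bayes' rule gives $f_i(x)\pi_i=\pi(\mathcal A)\Pr(I=i\mid X_\tau=x)$. So (7) yields
$$\mathbb EU_w(x)\ge e^{-\Delta'd-o(d)}.$$
The summands of $U_w(x)$ are independent, and each is at most $Fe^{-(\omega+2\chi)d}\le e^{-3\chi d/2}$. By Chebyshev's inequality, $U_w(x)\ge\frac12\mathbb EU_w(x)$ w.h.p.

Now pass to the true cell masses $m_{il}$. A point $x'$ counted in $w_{il}$ votes for $Y_{il}$ unless another candidate lies within $r(x')$. Given $Y_{il}$, that has probability at most $1/d$. Hence
$$\mathbb E[(w_{il}-m_{il})_+\mid Y_{il}]\le w_{il}/d.$$
By Markov's inequality, $U_m(x)\ge\frac14\mathbb EU_w(x)$ w.h.p. These bounds are uniform in $x\in\mathcal X$. So w.h.p. they hold on all of $\mathcal X$ except a set of $Q$-measure $o(1)$.

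Next pass to the sampling probabilities. Since $\int f_i\,dQ=1$, Lemma 1 gives
$$\int|U_p-U_m|\,dQ\le e^{-\lambda d/3}.$$
As $\Delta'\le\lambda/5$, we still have $U_p(x)\ge e^{-\Delta'd-o(d)}$ on $\mathcal X$ outside a set of $Q$-measure $o(1)$.

For such an $x$, each draw in step 4 yields a new center within $s'$ of $x$ with probability at least $U_p(x)/F$. The number of such centers is binomial, with mean at least $e^{(\kappa'-\xi)d-o(d)}$. It is therefore at least half its mean w.h.p. By the definition of $r'$ and Lemma 2,
$$r'(x)\le s'-\eta\sqrt{2(\lambda+\kappa'-2\xi)}+\frac{\eta^2}{2s'}+O(\eta^3).$$

W.h.p., this holds on a set of $Q$-measure at least $c_2/2$, and hence of $P$-measure $e^{-o(d)}$. Since $r'$ is 1-Lipschitz, (F1) gives the same bound on $\rho'$, up to $o(1)$.

Finally, take $\xi$ small and subtract (3). Using $s'=s+O(\eta)$ and $s'-s\le(s'^2-s^2)/(2s)$, we obtain (5). ∎

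### A.4 Progress in One Round

**Lemma 5.** *Each of the following conclusions holds w.h.p.*

*(a) We have $\rho'\le\rho+C\eta^2$.*

*(b) Fix $\beta,p_0>0$. Suppose that $\Pr(\langle X-c_{I_X},e_{I_X}\rangle\ge\beta)\ge p_0$ for some vectors $\|e_i\|\le1$ determined by the population. Then $\rho'\le\rho-c\eta$. Neither $c$ nor the required bound on $\eta$ depends on $p_0$.*

*(c) Assume the hypothesis of Theorem 2, fix $\beta>0$, and let $\lambda$ be small enough. If $\rho^2\ge\bar D+\beta$, then $\rho'\le\rho-c\eta^2$.*

*Proof.* Apply Lemma 4 with $\tau=\eta^3$, the first choice of $\Delta$, and $\Delta'=0$. Here $\kappa'>0$, because either $\omega<R$ or $\Delta>0$. We get
$$\rho'\le\rho-\frac{\eta\gamma\beta^2}{2s^2}-\eta\Big(\sqrt{2(\lambda+R-\omega)}-\gamma\Big)+O(\eta^2). \tag{13}$$
The last bracket is nonnegative by (3). Any block, with $\beta=0$, now gives (a). In (b), Lemma 3 shows that the event has $\pi$-mass $e^{-o(d)}$. A block inside it gives the conclusion.

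For (c), fix a small $\zeta>0$. Consider the pairs on which $|\langle x-c_i,\nabla V(c_i)\rangle|$ or $|\langle x-c_i,b(c_i)\rangle|$ exceeds $\zeta$. If they have mass $e^{-o(d)}$, then (13) gives a decrease of order $\eta$. Otherwise, take a block outside them. There are three cases.

*Case 1: $R-\omega-\kappa\ge\zeta$.* Again (13) gives a decrease of order $\eta$.

*Case 2: $\kappa\ge\zeta$.* Use $\tau=\eta^3$, the first choice of $\Delta$, and $\Delta'=\min(\zeta/2,\chi)$. Then $\kappa'\ge\kappa-\Delta'>0$ and $a\ge\sqrt{\Delta'}$. Since $\Delta'\le\lambda/5$, (5) gives
$$\rho'\le\rho-\eta\Big(\sqrt{\Delta'}-\frac{\Delta'}{\sqrt{2\lambda}}\Big)+O(\eta^2)\le\rho-c\eta.$$

*Case 3: $\kappa<\zeta$ and $\omega>R-2\zeta$.* Put $\Theta=1/D^*-2\Lambda_++\Lambda_-$. By hypothesis $\Theta>0$, and $\Theta+\Lambda_-=1/\bar D$. Take
$$\tau=\frac{\eta^2}{s^2\Theta},\qquad \Delta'=\Delta-\eta^3,$$
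with the second choice of $\Delta$. Then $\kappa'>\kappa$ and $a=(\eta/s)(1+O(\zeta+\eta))$. Equation (6) becomes
$$s'^2-s^2=\eta^2\Big[\frac1\Theta\Big(\frac1{s^2}-\frac1{\bar D}\Big)+2\lambda+O(\zeta+\eta)\Big].$$
By (3), $s^2\ge\bar D+\beta/2$. The first term in the bracket is thus at most a negative constant that does not depend on $\lambda$. Choose $\lambda$, then $\zeta$, then $\eta$ small enough, and apply (5). ∎

### A.5 Proofs of Theorems 1 and 2

Let $\rho_t$ be the potential of $S_t$. W.h.p., all Gaussian vectors used in the $T$ rounds have $\|G\|=O(1)$. All candidates then have norm bounded by a constant depending on $T$.

**The potential stays bounded.** Initially, $\rho_0\le2B+r_0+1$. Let $s_1=\max(2B+r_0+1,\,4r_0)+1$.

Suppose $4r_0\le\rho_t\le s_1$, and let $e_i$ be the unit direction of $\bar x-c_i$. By Lemma 3, w.h.p.
$$\langle X-c_{I_X},e_{I_X}\rangle\ge\|X-c_{I_X}\|-2r_0\ge1.$$
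So Lemma 5(b) makes the potential decrease. If $\rho_t<4r_0$, Lemma 5(a) applies instead. By induction, w.h.p. $\rho_t\le s_1$ for all $t\le T$.

**A coupling with the output.** Consider the round that produces $S_{t+1}$. By Lemma 1, its draws can be coupled with i.i.d. draws from $m$ so that an $o(1)$ fraction differ. This changes $W_2$ and second moments by $o(1)$, so we may assume that the draws come from $m$.

Let $\mathcal C_i$ be the union of the cells of parent $i$'s candidates. Let $\hat p_i$ be the fraction of $S_{t+1}$ descending from parent $i$. Choose $Z$ uniformly from $S_{t+1}$, let $\hat I$ be its parent, and draw $\hat X\sim P(\cdot\mid\mathcal C_{\hat I})$. Averaged over the candidates and the draws, $(\hat X,\hat I)$ has the law of $(X,I_X)$.

Given $S_{t+1}$, the divergence of the law of $\hat X$ from $P$ is
$$\sum_i\hat p_i\log\frac{\hat p_i}{P(\mathcal C_i)}.$$
There are $N$ draws and $N$ bins, so the bound $\mathrm{KL}\le\log(1+\chi^2)$ shows that its expectation is at most $\log2$. By (F2), w.h.p. the law of $\hat X$ is within $o(1)$ of $P$ in $W_2$.

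We also have $\|Z-c_{\hat I}\|=O(\eta)$. By Lemma 3, $\|\hat X-c_{\hat I}\|\le\rho_t+O(\eta)$ outside an event of probability $o(1)$. That event contributes $o(1)$ to second moments, by (F1) and the bound on the candidates. Therefore, w.h.p.,
$$W_2^2(P,S_{t+1})\le\mathbb E\|\hat X-c_{\hat I}\|^2+O(\eta)\le\rho_t^2+O(\eta). \tag{14}$$

**Proof of Theorem 1.** Fix small $\beta,p_0>0$. Put
$$r_1=s_1+r_0+1,\qquad e_i=\frac{\bar x-c_i}{\max(r_1,\|\bar x-c_i\|)}.$$
Call a round *bad* if the hypothesis of Lemma 5(b) holds for these vectors.

A bad round lowers $\rho$ by $c\eta$, and any other round raises it by at most $C\eta^2$. So w.h.p. the number of bad rounds is at most
$$\frac{s_1+CT\eta^2}{c\eta}\le\alpha T,$$
provided that $\eta$ is small and $T\ge T_0=O(1/\eta)$.

Consider any other round, and write $\hat c=c_{\hat I}$. Outside an event of probability $o(1)$, we have $\|\bar x-\hat c\|\le r_1$. By Markov's inequality, with probability at least $1-\sqrt{p_0}-o(1)$ our coupling satisfies
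$$\mathbb E\langle\hat X-\hat c,\ \bar x-\hat c\rangle\le\beta':=r_1\beta+O(\sqrt{p_0}). \tag{15}$$
Expanding $\|\hat X-\bar x\|^2$ gives
$$\mathbb E\|\hat c-\bar x\|^2\le\operatorname{Var}(P)-\mathbb E\|\hat X-\hat c\|^2+2\beta'+o(1).$$
With (14) and $\|Z-\hat c\|=O(\eta)$, this proves the first inequality of the theorem.

For the second inequality, (F2) applied to each $P(\cdot\mid\mathcal C_i)$ gives
$$\mathbb E\big\|\mathbb E[\hat X\mid\hat I]-\bar x\big\|^2\le\frac{2C_P}d\sum_i\hat p_i\log\frac1{P(\mathcal C_i)}\le2C_PR+o(1).$$
Let $A^2=\mathbb E\|\hat c-\bar x\|^2$. By (15) and Cauchy–Schwarz,
$$A^2\le A\sqrt{2C_PR}+\beta'+o(1).$$
This gives the second inequality when $\beta$, $p_0$ and $\eta$ are small.

The total failure probability is at most $T\sqrt{p_0}+o(1)$. The choices of $\eta$ and $T$ do not depend on $p_0$, which can be arbitrarily small. So the failure probability is $o(1)$. ∎

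**Proof of Theorem 2.** Apply Lemma 5(c) with $\beta=\alpha/2$. While $\rho_t^2\ge\bar D+\alpha/2$, the potential falls by $c\eta^2$ per round. Otherwise, it rises by at most $C\eta^2$. After $O(1/\eta^2)$ rounds, it therefore stays below $\sqrt{\bar D+\alpha/2}+C\eta^2$. Equation (14) gives the bound on $W_2$.

Now let $P=N(\theta,vI)$. Then $\Lambda_\pm=1/v$ and $\mathcal E=v$, so the hypothesis reads $e^{2R}>1$, and $\bar D=D^*$.

Take an optimal coupling $(X,Z)$ of $P$ and $S_T$. Shannon's bound applies to every affine image of $Z$, and in particular to the best scalar regression of $X$ on $Z$. Hence
$$\big(\mathbb E\langle X-\theta,Z-\mathbb EZ\rangle\big)^2\le\operatorname{Var}(S_T)\,(v-D^*)+o(1).$$
Expanding $\mathbb E\|X-Z\|^2$ now yields
$$W_2^2(P,S_T)\ge D^*+\|\mathbb EZ-\theta\|^2+\Big(\sqrt{\operatorname{Var}(S_T)}-\sqrt{v-D^*}\Big)^2-o(1). \tag{16}$$
The variance claim follows. ∎

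### A.6 Proof of Corollary 1

Write $u=\sqrt{1-\eta_f^2}$. The model's variations have the form in §3.2, with
$$b(z)=-\frac{z}{1+\sqrt{1-\eta^2}}.$$

With lookahead, $u>0$ is fixed. The rescaled samples $uz$ follow Algorithm 1 with degree $u\eta$ and drift $b/u^2$. By Theorem 2, they are within squared Wasserstein distance $D^*+\alpha'$ of $P$, for any chosen $\alpha'>0$.

The distribution $Q$ is the uniform mixture of the Gaussians $N(uz,D^*I)$. Bounding its density below by the nearest component gives
$$\frac{\mathrm{KL}(P\|Q)}d\le R+\frac12\log(2\pi D^*)+\frac{D^*+\alpha'}{2D^*}-\frac12\log(2\pi ev)+o(1)=\frac{\alpha'}{2D^*}+o(1).$$
This proves part 1.

Without lookahead, Theorem 2 and (16) make the mean and variance of $S_T$ arbitrarily close to $\theta$ and $v-D^*$. By (1), up to an arbitrarily small error that is uniform in $u$,
$$\frac{\mathrm{FID}(P,Q)}d\ge(1-u)^2\|\theta\|^2+\Big(\sqrt v-\sqrt{u^2(v-D^*)+1-u^2}\Big)^2 .$$
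The first term vanishes only at $u=1$, where the second is positive. The minimum over $u\in[0,1]$ is therefore positive. ∎

### A.7 Proof of Theorem 3

Let $\gamma_0=\sqrt{(\log L)/d}$, so that $\eta=\gamma_0/K$ and $T=O(Kd)$. In this proof, $C$ does not depend on $K$.

For a large enough polynomial $n$, the bound in Lemma 1 is at most $1/(NTd)$. We may therefore treat each of the $NT$ draws as the nearest candidate to a fresh $X\sim P$. W.h.p., every candidate has $\|G\|\le2$, and every such $X$ has $\|X-\bar x\|\le r_0$.

We show inductively that the largest distance to $\bar x$ decreases until it is at most $\alpha$. In particular, it stays bounded.

Consider a winner $Y=c+\eta G$ with parent $z$, and let $A=\|c-\bar x\|$. Then $A\le\|z-\bar x\|+C\eta^2$. If $A\le\alpha/2$, then $\|Y-\bar x\|\le\alpha$.

Otherwise, let $e$ and $u$ be the unit directions of $c-\bar x$ and $X-c$. By (F1) and a union bound over all parents and draws, $|\langle X-\bar x,e\rangle|\le\alpha/4$. Hence $s:=\|X-c\|\ge\alpha/4$, and
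$$\langle u,e\rangle\le-\frac{A/2}{A+r_0}\le-c_\alpha,\qquad c_\alpha:=\frac{\alpha/4}{\alpha/2+r_0}.$$

Decompose $G=gu+G_\perp$ as in §A.1. For each parent and each $X$, a variation has $g\in[\gamma_0,2\gamma_0]$ and $q\le1$ with probability at least $L^{-2/3}$. So w.h.p. every parent has such a variation for every draw. The winner is at least as close to $X$, and thus
$$(s-\eta g)^2\le(s-\eta\gamma_0)^2+\eta^2.$$
For large $K$, this gives $g\ge\gamma_0-C\eta/\alpha\ge\gamma_0/2$.

Given $X$, the winner depends only on the pairs $(g,q)$ of the candidates. The direction of its $G_\perp$ is therefore uniform. A union bound over the $NT$ draws gives, w.h.p.,
$$|\langle G_\perp,e\rangle|\le C\sqrt{\log(Nd)/d}\le C\gamma_0/\sqrt K.$$
For large $K$, it follows that $\langle G,e\rangle\le-c_\alpha\gamma_0/4$. Consequently,
$$\|Y-\bar x\|\le A+\eta\langle G,e\rangle+\frac{2\eta^2}{A}\le\|z-\bar x\|-\frac{c_\alpha\gamma_0^2}{8K}.$$

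The largest distance starts at most $2B$. After $T\ge K^2/\gamma_0^2$ rounds, it is at most $\max(\alpha,\ 2B-c_\alpha K/8)$, which equals $\alpha$ for large $K$. ∎
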